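# OPTIMAL INVESTMENT POLICIES FOR THE HORSE RACE MODEL WITH A FINITE POOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the horse race model exactly one of $m$ investments pays off. We solve the model for an investor whose own bets change the odds in a pari-mutuel pool, which may have a take, a rebate and a carryover. The utility is any differentiable concave function with positive derivative. The optimal policy backs the horses whose expected return exceeds a threshold, and it is determined by a balance equation for the total stake. The fixed-odds theorem of Ferguson and Gilstein is the case of an infinite pool.

Suppose the pool is finite, the take exceeds the rebate, and some horse is favorable. Then, at the same fortune and betting limit, a more risk averse investor backs every horse that a less risk averse one backs. For twice continuously differentiable utilities this property characterizes the Arrow–Pratt order. When the limit is not reached, the threshold lies between those of Kelly and Isaacs. These bounds are sharp whenever covering the field at the posted odds loses money.

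## 1. Introduction.

An investor may bet on $m\ge2$ horses, of which exactly one will win. He knows the probability $p_i>0$ that horse $i$ wins and the posted odds $z_i>0$, the amount returned per dollar bet. Ferguson and Gilstein [4] found the optimal bets for the log, power and exponential utilities, in a model that joins those of Kelly [7] and Murphy [10]. They take the odds to be unaffected by the bets.

Under that assumption the problem is well understood. The log utility is treated by Rosner [12] and Smoczynski and Tomkins [14], and general concave utilities by Whelan [15]. A notable feature is that, as long as some cash is kept, the set of horses backed does not depend on the utility. Long [9], who credits the single-race statement to Smoczynski and Miles [13], proves this for several independent races at once.

In a pari-mutuel pool, however, a bet shortens the odds on the horse backed and lengthens them on the others. Isaacs [5] solved this problem for linear utility; see also Levin [8]. Kallberg and Ziemba [6] found a change of variables that makes the problem with log utility concave, and Deza, Huang and Metel [2] use it to compute bets numerically. (We rely on [2] for the content of [6], and on [9] for that of [13].) We know of no earlier description of how the solution depends on the utility when the bets move the odds.

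Here we allow both risk aversion and moving odds. Theorem 1 gives the optimal policy, and contains the main theorem of [4] and the solution of Isaacs. Theorems 2 and 3 show that independence of the utility fails in a finite pool, and they give what replaces it: a threshold that decreases with risk aversion and ranges over an explicit interval. The concavity of the problem and the ranking of horses by expected return are known ideas. The contribution lies in the balance equation and in what is deduced from it.

The theorems are stated in Section 2. Section 3 contains examples, one of which shows that the closed form of [4] cannot in general be retained. The proofs are in Section 4.

## 2. Optimal Investment Strategies.

### 2.1 The Model.

Suppose the public has bet $s_i>0$ on horse $i$. The winning tickets share a fraction $q$ of all money bet, together with a carryover $J\ge0$. Before the investor acts, the amount to be shared is $D=q\sum s_i+J>0$, and $z_i=D/s_i$. Put $\varepsilon=1/D$.

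The investor has fortune $w$ and bets $b_i\ge0$ on horse $i$. His total stake $B=\sum b_i$ may not exceed a limit $L$, $0<L<\infty$. Each dollar bet costs him $\alpha$. This is the parameter of [4], and $1-\alpha$ may be read as a rebate. If horse $i$ wins, his fortune becomes

$$V_i=w-\alpha B+b_iz_i\,\frac{1+\varepsilon qB}{1+\varepsilon b_iz_i}.\tag{1}$$

He wishes to maximize $\Phi(\boldsymbol b)=\sum p_iu(V_i)$.

Write $\pi_i=1/z_i$, $\Pi=\sum\pi_i$ and $r_i=p_iz_i$, and order the horses so that $r_1\ge\dots\ge r_m$. We take (1) as the definition of the model and assume the following throughout.

* The parameters satisfy $\alpha,\varepsilon,q\ge0$ and $q\Pi\le1$. The last inequality expresses $J\ge0$.
* The utility $u$ is concave and differentiable, with $u'>0$, on an interval $(\ell,\infty)$, where $-\infty\le\ell<w$ and $\ell\le w-\alpha L$. At a finite $\ell$, $u$ and $u'$ take their limiting values, which may be infinite.
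* If $\varepsilon=0$, then $u$ is strictly concave.

Theorem 1 of [4] concerns the case $\varepsilon=0$, $w=L=1$ and $u=U_\gamma$, where $U_\gamma'(y)=y^{\gamma-1}$ and $\gamma<1$.

### 2.2 The Optimal Policy.

Let $x_i=b_iz_i$ and $t_i=1+\varepsilon x_i$. Thus $t_i$ is the factor by which the investor enlarges the money on horse $i$. Define

$$v_B(x)=w-\alpha B+\frac{(1+\varepsilon qB)x}{1+\varepsilon x},\qquad M_B(x)=\frac{u'(v_B(x))}{(1+\varepsilon x)^2}.\tag{2}$$

The function $M_B$ is strictly decreasing. So for a fixed total $B>0$ the problem is strictly concave, and it has a unique solution $\boldsymbol b(B)$. By the Karush–Kuhn–Tucker Theorem, this solution is characterized by the existence of a number $\nu=\nu(B)>0$ with

$$r_iM_B(x_i)\le\nu,\ \text{ with equality if }x_i>0,\qquad \sum\pi_ix_i=B.\tag{3}$$

Put $\boldsymbol b(0)=0$ and $\nu(0)=r_1u'(w)$. We call $\rho(B)=\nu(B)/u'(w-\alpha B)$ the *threshold*, since $b_i(B)>0$ if and only if $r_i>\rho(B)$. Finally, with $p_i/0=\infty$, let

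$$K(\rho)=1-\alpha\sum_i\min(\pi_i,p_i/\rho),\qquad N(B)=\sum_i\pi_i(t_i^2-1),$$

$$G(B)=K(\rho(B))-(\alpha-q)N(B),\tag{4}$$

where the $t_i$ are those of $\boldsymbol b(B)$. Note that $K$ is continuous and nondecreasing.

**Theorem 1.** *The function $G$ is continuous on $[0,L]$. Let $B^*$ be the least $B$ with $G(B)\le0$, or $L$ if there is none. Then $G\le0$ on $(B^*,L]$, and $\boldsymbol b^*=\boldsymbol b(B^*)$ is optimal. There are three cases.*

*A. If $r_1\le\alpha$, then $B^*=0$.*

*B. If $r_1>\alpha$ and $G(L)\le0$, then $B^*>0$, and the balance equation*

$$1-\alpha\sum_i\min(\pi_i,p_i/\rho)=(\alpha-q)\sum_i\pi_i(t_i^2-1)\tag{5}$$

*holds at $B^*$. Every $\boldsymbol b(B)$ that satisfies (5) is optimal.*

*C. If $G(L)>0$, then $B^*=L$.*

*All optimal policies give the same returns $V_i$. The optimal policy is unique unless $\alpha\Pi=1$ and $\varepsilon(\alpha-q)=0$. If $\alpha\ge q$, each $b_i(B)$ is nondecreasing on $[0,B^*]$.*

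Thus $B^*$ may be found by bisection on the sign of $G$. By the last statement, when $\alpha\ge q$ the investor can build up the optimal policy gradually and never needs to withdraw a bet. We write $\rho^*=\rho(B^*)$.

If $\alpha\le q$, then $G\ge0$ and it is optimal to stake $L$. If $\varepsilon>0$ and $\alpha>q$, then $K\le1$ and $N(B)\ge2\varepsilon B$ give

$$B^*\le\frac1{2\varepsilon(\alpha-q)}.\tag{6}$$

### 2.3 The Horses Backed.

Let $P_j=\sum_1^jp_i$ and $\Pi_j=\sum_1^j\pi_i$. For $\alpha>0$ and $0\le\beta\le\alpha$, put

$$Q(\beta)=\min\left\{\frac{\alpha-\beta P_j}{1-\beta\Pi_j}:\ 0\le j\le m,\ \beta\Pi_j<1\right\}.\tag{7}$$

The number $Q(\alpha)$ is the $Q_k$ of [4], which for $\alpha=1$ is Kelly's threshold. For $\alpha=1$ and $J=0$, $Q(q)$ is the threshold of Isaacs.

When $\varepsilon=0$ the right side of (5) vanishes, and for $\alpha\Pi\ne1$ the equation reduces to $\rho=Q(\alpha)$. For $U_\gamma$ and $w=1$, (3) then gives
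$$x_i=(1-\alpha B)\left[(r_i/Q(\alpha))^{1/(1-\gamma)}-1\right]_+.$$
This is Case A of Theorem 1 of [4], and Case B there is (3) with $B=1$.

In a finite pool the right side of (5) does not vanish unless $\alpha=q$ or nothing is bet, and the utility enters through it. Following Pratt [11], we call $\tilde u$ *more risk averse* than $u$ if $\tilde u'/u'$ is nonincreasing. A tilde will mark the quantities that belong to $\tilde u$.

**Theorem 2.** *In parts A and B, suppose that $\varepsilon>0$, $\alpha>q$ and $r_1>\alpha$.*

*A. If $B^*<L$, then $Q(\alpha)<\rho^*\le Q(q)$. The second inequality is an equality for linear $u$, and is strict for strictly concave $u$.*

*B. Let a second investor have the same fortune, a limit $\tilde L\le L$, and a utility $\tilde u$ with $\tilde u'/u'$ nonincreasing on $(w-\alpha\tilde L,\infty)$. If $\tilde L=L$ or $\tilde B^*<\tilde L$, then $\tilde\rho^*\le\rho^*$, so he backs every horse that the first investor backs. The inequality is strict if $\tilde u'/u'$ is strictly decreasing and $\rho^*>0$.*

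*C. Conversely, let $u$ and $\tilde u$ be twice continuously differentiable utilities on the same interval, and suppose $\tilde u$ is not more risk averse than $u$. Then there are a fortune, a common limit, and a three-horse race satisfying the above conditions, in which $u$ backs a horse that $\tilde u$ does not.*

Part B does not come from the cautious investor betting less. Section 3 shows that he may stake more in total.

The bounds carry over to simultaneous races. The case $\varepsilon=0$ of the following statement is the support theorem of Long [9], whose device of conditioning on the other races we use.

**Corollary.** *Consider finitely many independent races. Each has its own parameters, with $\alpha\Pi>1$ and $r_1>\alpha$. The net gains are added to $w$, the limit $L$ applies to the sum of all stakes, and $u$ is strictly concave, with $\ell\le w-\alpha L$ for every race. Suppose an optimal policy stakes less than $L$. Then in each race it backs exactly the horses with $r_i>\rho$, where $\rho=Q(\alpha)$ if that race has $\varepsilon=0$, and $\rho$ is some number in $(Q(\alpha),Q(q))$ if it has $\varepsilon>0$.*

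### 2.4 The Utility Functions $U_\gamma$.

For these utilities the solution can be given for all fortunes at once, with the threshold as parameter. For $a>1$ and $\kappa\ge0$, let $\tau(a,\kappa)$ be the root $t>1$ of

$$t^2\bigl(1+\kappa(1-1/t)\bigr)^{1-\gamma}=a,\tag{8}$$

and put $\tau(a,\kappa)=1$ for $a\le1$. For example, when $a>1$,

$$\tau=\frac{\kappa+\sqrt{\kappa^2+4(1+\kappa)a}}{2(1+\kappa)}\quad(\gamma=0),\qquad \tau=\frac{\kappa+\sqrt a}{1+\kappa}\quad(\gamma=-1).$$

**Theorem 3.** *Suppose $\varepsilon>0$, $\alpha\Pi>1$ and $r_1>\alpha$. Let $u=U_\gamma$ with $\gamma<1$, and let $L=w/\alpha$, so that the only constraint is solvency. For each $\rho\in(Q(\alpha),Q(q))$ there is exactly one $\kappa>0$ for which the numbers $t_i=\tau(r_i/\rho,\kappa)$ satisfy (5). Put*

$$b_i=\frac{\pi_i(t_i-1)}{\varepsilon},\qquad W(\rho)=\alpha B+\frac{1+\varepsilon qB}{\varepsilon\kappa}.\tag{9}$$

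*Then $W$ is a strictly increasing map of $(Q(\alpha),Q(q))$ onto $(0,\infty)$. At fortune $w=W(\rho)$, the unique optimal policy is $\boldsymbol b$ and its threshold is $\rho$.*

So neither bound in Theorem 2A can be improved. A horse with $Q(\alpha)<r_j<Q(q)$ is backed exactly when $w<W(r_j)$. For $\gamma=-1$, equation (5) is quadratic in $1/(1+\kappa)$, and these critical fortunes have a closed form.

Theorems 2A and 3 also show exactly when the invariance of [9, 13] survives. In a race satisfying the hypotheses of Theorem 3, consider all investors with strictly concave utility who do not reach their limit. They all back the same horses if and only if no $r_j$ lies in $(Q(\alpha),Q(q))$.

## 3. Examples.

Take $\alpha=1$, $q=0.8$ and $J=0$, with

$$\boldsymbol p=(0.5,\ 0.3,\ 0.2),\qquad \boldsymbol s=(100,\ 400,\ 500).$$

Then $\boldsymbol z=(8,2,1.6)$ and $\boldsymbol r=(4,0.6,0.32)$, while $Q(\alpha)=8/15$ and $Q(q)=2/3$. Kelly's rule backs the first two horses, and the rule of Isaacs backs only the first.

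For log utility, the change occurs at $\rho=0.6$. There (5) gives $t_1^2=8/3$, (8) gives $\kappa\approx3.870$, and (9) gives $W(0.6)\approx283.1$. Table 1 lists some other values.

**Table 1. Optimal Bets for Log Utility** ($b_3^*=0$)

| $w$ | 10 | 100 | 283.1 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho^*$ | .537 | .563 | .600 | .629 | .667 |
| $b_1^*$ | 4.2 | 32.3 | 63.3 | 105.4 | 144.9 |
| $b_2^*$ | 0.3 | 1.8 | 0 | 0 | 0 |

At $w=1000$ the optimal policy has $E\log(V/w)\approx0.094$. The fixed-odds rule would bet about 433 and 33, and would obtain $-0.069$. If the second horse is split into $m-2$ identical horses, a poor investor backs $m-1$ horses and a rich one backs a single horse.

The total stake need not decrease with risk aversion. Take a fixed prize, $q=0$, with $\alpha=\varepsilon=L=1$, $\boldsymbol p=(1/2,1/2)$ and $\boldsymbol z=(18,8)$. By (6) and Theorem 2A, every investor backs both horses, and (5) reads $t_1^2/18+t_2^2/8=1$. By (3), the ratio $t_1/t_2$ equals $3/2$ for linear utility and lies in $(1,3/2)$ for strictly concave utility. On this arc of the ellipse, $B=t_1/18+t_2/8-\Pi$ is strictly decreasing in the ratio. So every investor with a strictly concave utility stakes more than the risk neutral one.

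Unlike the theorem of [4], our theorems leave equations to be solved. This cannot be avoided in general, even for log utility.

**Proposition.** *Let $\alpha=q=1$, $J=0$, $\boldsymbol s=(1,2,3,4)$, $\boldsymbol p=(12,6,4,3)/25$, $w=L=1$ and $u=\log$. Then no optimal policy has all its bets expressible by radicals over the rationals.*

## 4. Proofs of Theorems 1, 2 and 3.

Throughout, $d=1+\varepsilon qB$, $c=w-\alpha B$ and $F(B)=\Phi(\boldsymbol b(B))$. When $\varepsilon>0$ we have

$$v_B(x)=w+\frac1\varepsilon-(\alpha-q)B-\frac{d}{\varepsilon(1+\varepsilon x)}.\tag{10}$$

By (2), $v_B(x)$ is strictly increasing in $x$. It is nonincreasing in $B$ when $\alpha\ge q$.

### 4.1 Proof of Theorem 1.

We use three lemmas. The first is a version of the hidden concavity found in [6]. We use different variables, which also cover $\alpha<q$ and $\varepsilon=0$.

**Lemma 1.** *The function $F$ is concave. Two different optimal policies give the same returns, and can exist only if $\alpha\Pi=1$ and $\varepsilon(\alpha-q)=0$.*

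**Proof.** Let $y_i=dx_i/t_i$ be the payout on horse $i$, so that $x_i=y_i/(d-\varepsilon y_i)$. Let $\mathcal C$ be the set of $(B,\boldsymbol y)$ with $0\le B\le L$, $y_i\ge0$, $\varepsilon y_i<d$ and

$$\sum_i\frac{\pi_iy_i}{d-\varepsilon y_i}\le B.\tag{11}$$

Policies correspond to the points at which (11) is an equality. At any other point $y_1$ can be increased until equality holds. Hence $F(B)$ is the maximum of $\sum p_iu(w-\alpha B+y_i)$ over the section of $\mathcal C$ at $B$.

For $\varepsilon=0$, (11) is linear. For $\varepsilon>0$ it is equivalent to

$$\sum_i\frac{\pi_i}{d-\varepsilon y_i}\le\frac{\Pi+\varepsilon B}{1+\varepsilon qB}.\tag{12}$$

The left side is convex in $(B,\boldsymbol y)$. The right side has derivative $\varepsilon(1-q\Pi)/d^2$ and so is concave. Thus $\mathcal C$ is convex, and $F$ is concave.

Two different optimal policies have different totals, which differ by $\Delta\ne0$, say. Their midpoint in $\mathcal C$ is also optimal, so it satisfies (11) with equality.

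If $\varepsilon>0$, strict convexity of the reciprocal shows that each $d-\varepsilon y_i=d/t_i$ is the same for both policies. The right side of (12) is then the same for both, which forces $q\Pi=1$. By (10), the returns differ by the constant $(\alpha-q)\Delta$, which must vanish since both policies are optimal. So $\alpha=q$ and $\alpha\Pi=1$.

If $\varepsilon=0$, strict concavity of $u$ makes the returns equal. Each $x_i$ then changes by $\alpha\Delta$, so that $\Delta=\alpha\Pi\Delta$. $\square$

**Lemma 2.** *The functions $\boldsymbol b,\nu,\rho,G$ and $F$ are continuous on $[0,L]$, and*

$$F'(B)=\nu(B)G(B),\tag{13}$$

*with one-sided derivatives at the endpoints.*

**Proof.** By (3), $x_1$ is the largest of the $x_i$. Hence $x_1\ge B/\Pi$ and $\nu=r_1M_B(x_1)$. Also, $M_B(x)$ is jointly continuous, with values in $(0,\infty]$.

Let $B_n\to B>0$. At any limit point of the vectors $\boldsymbol x(B_n)$ we have $x_1>0$. Along the corresponding subsequence, $\nu(B_n)$ has a finite positive limit and (3) passes to the limit. The limit point is therefore $\boldsymbol x(B)$. Continuity at $B=0$ follows from $\boldsymbol x\to0$ and $u'(w)<\infty$. This proves the first statement.

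Let $0<B<L$. The function $\delta\mapsto\Phi(\boldsymbol b(B)+\delta\boldsymbol e_1)$ is differentiable near $0$. It is at most $F(B+\delta)$, with equality at $\delta=0$. As in [1], it follows that the concave function $F$ is differentiable at $B$ with the same derivative. From (1),

$$F'(B)=d\nu-\sum_ip_iu'(V_i)\Bigl(\alpha-q+\frac q{t_i}\Bigr).$$

Let $A=\{i:r_i>\rho\}$. For $i\in A$, (3) gives $p_iu'(V_i)=\nu\pi_it_i^2$. For $i\notin A$, we have $t_i=1$ and $p_iu'(V_i)=\nu p_i/\rho$. Since $d=1+q\sum_A\pi_i(t_i-1)$, the terms linear in $t_i$ cancel, and

$$\frac{F'(B)}\nu=1-q\sum_A\pi_i-(\alpha-q)\sum_A\pi_it_i^2-\alpha\sum_{i\notin A}\frac{p_i}\rho=G(B).$$

The formula extends to the endpoints because $F$ and $\nu G$ are continuous. $\square$

**Lemma 3.** *If $\alpha\ge q$ and $0\le B<B'\le B^*$, then $\boldsymbol x(B)\le\boldsymbol x(B')$.*

**Proof.** We may assume $B>0$. Primes on $x_i$, $V_i$ and $\nu$ will refer to $B'$. Since $G>0$ on $[0,B^*)$, (13) gives $F(B)<F(B')$.

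Suppose $\nu<\nu'$. If $x_i\ge x_i'$, then $V_i\ge V_i'$ by the monotonicity of $v$. If $x_i<x_i'$, then (3) gives $M_B(x_i)<M_{B'}(x_i')$. This implies $u'(V_i)<u'(V_i')$, and again $V_i\ge V_i'$. Hence $F(B)\ge F(B')$, a contradiction. So $\nu\ge\nu'$.

If now $x_i>x_i'$ for some $i$, then

$$\nu=r_iM_B(x_i)<r_iM_B(x_i')\le r_iM_{B'}(x_i')\le\nu',$$

which is impossible. $\square$

**Proof of Theorem 1.** By Lemmas 1 and 2, $\nu G$ is the continuous, nonincreasing derivative of $F$, and $\nu>0$. Hence $G\le0$ on $(B^*,L]$, and $F$ is maximized at $B^*$ and at every zero of $G$. The three cases follow from $G(0)=K(r_1)=1-\alpha/r_1$. The remaining statements are Lemmas 1 and 3. $\square$

### 4.2 Proof of Theorem 2.

We first describe $Q(\beta)$ as a root. For $\rho\ge0$ let

$$H_\beta(\rho)=\rho-\alpha+\beta\sum_i(p_i-\rho\pi_i)_+=\max_{0\le j\le m}\bigl[(1-\beta\Pi_j)\rho-(\alpha-\beta P_j)\bigr].$$

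The terms with $\beta\Pi_j\ge1$ are nonpositive. For $\rho>0$ they are negative, unless $\beta=\alpha$ and $\alpha\Pi=1$. Therefore $H_\beta(\rho)>0$ if and only if $\rho>Q(\beta)$. Apart from the exception just named, $H_\beta(\rho)$ has the sign of $\rho-Q(\beta)$ for all $\rho>0$. Moreover,

$$\rho K(\rho)=H_\alpha(\rho)=H_q(\rho)+(\alpha-q)\sum_i(p_i-\rho\pi_i)_+.\tag{14}$$

The next lemma compares two investors who stake the same total. It is a single-crossing argument of the kind used for complete markets by Dybvig and Wang [3].

**Lemma 4.** *If $\tilde u$ is more risk averse than $u$ and $0<B<\tilde L\le L$, then $\tilde N(B)\le N(B)$.*

**Proof.** Let $\boldsymbol x$ and $\tilde{\boldsymbol x}$ be the two solutions of (3). We have $\tilde M_B=\psi M_B$, where $\psi$ is positive and nonincreasing. Suppose $\tilde x_i>x_i$ and $\tilde x_j<x_j$. Then (3) gives

$$\tilde\nu=r_i\psi(\tilde x_i)M_B(\tilde x_i)<\psi(\tilde x_i)\nu,\qquad \tilde\nu\ge r_j\psi(\tilde x_j)M_B(\tilde x_j)>\psi(\tilde x_j)\nu.$$

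Hence $\tilde x_i<\tilde x_j$. So there is a number $h$ such that $x_i<\tilde x_i\le h$ for every bet that is raised, and $h\le\tilde x_j<x_j$ for every bet that is lowered. Since $\sum\pi_i(\tilde x_i-x_i)=0$,

$$\sum\pi_i(\tilde x_i^2-x_i^2)=\sum\pi_i(\tilde x_i-x_i)(\tilde x_i+x_i-2h)\le0.$$

The lemma follows from $N=2\varepsilon B+\varepsilon^2\sum\pi_ix_i^2$. $\square$

**Proof of Theorem 2.**

*Part A.* Here $0<B^*<L$, so $\rho=\rho^*>0$ and (5) holds. Since $N>0$, we have $H_\alpha(\rho)>0$, that is, $\rho>Q(\alpha)$. For each horse backed,

$$t_i^2=\frac{r_i}\rho\cdot\frac{u'(V_i)}{u'(c)}\le\frac{r_i}\rho.$$

Hence $\rho N\le\sum(p_i-\rho\pi_i)_+$, and (5) and (14) give $H_q(\rho)\le0$. These inequalities are equalities for linear $u$, and are strict for strictly concave $u$.

*Part B.* We drop the stars. Both totals are positive, and there are two cases.

Suppose first that $\tilde B<B$. Then $\tilde B<\tilde L$, so $\tilde G(\tilde B)=0$. Also $G(B)\ge0$. By Lemma 3, $\boldsymbol x(\tilde B)\le\boldsymbol x(B)$, and these vectors differ. With Lemma 4 this gives

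$$K(\tilde\rho)=(\alpha-q)\tilde N(\tilde B)\le(\alpha-q)N(\tilde B)<(\alpha-q)N(B)\le K(\rho).$$

Since $K$ is nondecreasing, $\tilde\rho<\rho$.

Suppose next that $\tilde B\ge B$, so that $\tilde c\le c$. Assume that $\tilde\rho>\rho$. A horse $i$ backed by $\tilde u$ is then backed by $u$. If $\tilde V_i\ge V_i$, the monotonicity of $v$ gives $\tilde t_i\ge t_i$, and so

$$\frac{\tilde\rho}{r_i}=\frac{\tilde u'(\tilde V_i)}{\tilde t_i^2\,\tilde u'(\tilde c)}\le\frac{\tilde u'(V_i)}{t_i^2\,\tilde u'(c)}\le\frac{u'(V_i)}{t_i^2\,u'(c)}=\frac\rho{r_i}.\tag{15}$$

(If $c$ is an endpoint of the domain, the last inequality holds by passage to the limit.) This contradicts the assumption. Hence $\tilde V_i<V_i$ for every horse backed by $\tilde u$. For the other horses, $\tilde V_i=\tilde c\le c\le V_i$. But $\boldsymbol b$ is available to the second investor, since $B\le\tilde B\le\tilde L$, and he strictly prefers it to $\tilde{\boldsymbol b}$. This is impossible, so $\tilde\rho\le\rho$.

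If $\tilde u'/u'$ is strictly decreasing and $\tilde\rho=\rho>0$, the last inequality in (15) is strict, and the same contradiction results.

Note that the proof uses the monotonicity of $\tilde u'/u'$ only between $w-\alpha\tilde L$ and $w+qL+1/\varepsilon$, an interval that contains all the returns involved.

*Part C.* Choose $w$ with a neighborhood on which $u'/\tilde u'$ is strictly decreasing. Take $\alpha=1$, $q=4/5$ and $L=3/\varepsilon$, with $\varepsilon$ so large that $[w-L,\ w+qL+1/\varepsilon]$ lies in this neighborhood. By (6), the limit is never reached.

Let $\boldsymbol p=(1/2,1/4,1/4)$ and $\pi_1=1/8$. For $a\in[4/7,2/3]$, let $\pi_2=1/(4a)$ and $\pi_3=9/8-\pi_2$. Then $q\Pi=1$, $r_1=4$, $r_2=a$ and $r_3\le4/11$.

For $a=4/7$ we have $Q(\alpha)=4/7$ and $Q(q)\le2/3$. By Part A, $\tilde u$ has a threshold $\tilde\rho\in(4/7,2/3]$ and backs only horse 1. Now change $a$ to $\tilde\rho$. The same policy still satisfies (3) and (5), so it is still the unique optimal policy for $\tilde u$. Part B, with the two utilities interchanged, gives $\rho^*<\tilde\rho=r_2$. Thus $u$ backs horse 2 and $\tilde u$ does not. $\square$

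**Proof of the Corollary.** Fix one race. Let $B_0$ be the total staked on the others and $Y$ the net gain from them. Then $Y\ge-\bar\alpha B_0$, where $\bar\alpha$ is the largest of the $\alpha$'s. By independence, the bets in the fixed race are optimal for the utility $\hat u(y)=Eu(y+Y)$ with the limit $L-B_0$, and this limit is not reached.

The function $\hat u$ is strictly concave, and it satisfies the assumptions of Section 2.1 on $(\ell+\bar\alpha B_0,\infty)$. Since $\alpha\Pi>1$, the optimum is unique and $\alpha>q$. If $\varepsilon>0$, apply Theorem 2A. If $\varepsilon=0$, (5) and (14) give $H_\alpha(\rho)=0$ with $\rho>0$, so $\rho=Q(\alpha)$. $\square$

### 4.3 Proof of Theorem 3.

As just noted, $\alpha\Pi>1$ implies that $\alpha>q$ and that the optimum is unique.

Let $Q(\alpha)<\rho<Q(q)$. By (14),

$$0<K(\rho)<(\alpha-q)\sum(p_i/\rho-\pi_i)_+.$$

For $a>1$, $\tau(a,\kappa)$ decreases strictly and continuously from $\sqrt a$ to $1$ as $\kappa$ goes from $0$ to $\infty$. So the right side of (5) decreases strictly and continuously from $(\alpha-q)\sum(p_i/\rho-\pi_i)_+$ to $0$. Hence $\kappa$ exists and is unique.

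At $w=W(\rho)$ we have $c=d/(\varepsilon\kappa)>0$ and $V_i/c=1+\kappa(1-1/t_i)$. Therefore (8) is (3) with $\nu=\rho c^{\gamma-1}$. Since (5) holds, Theorem 1 shows that $\boldsymbol b$ is optimal, with threshold $\rho$. In particular $W$ is one-to-one.

Now let $w>0$ be arbitrary. Since $U_\gamma'(0)=\infty$, we have $\rho(L)=0$ and $G(L)\le1-\alpha\Pi<0$. Thus $0<B^*<L$, and $\rho^*\in(Q(\alpha),Q(q))$ by Theorem 2A. With $\kappa=d/(\varepsilon c)$, the optimal policy satisfies (5) and (8). So $w=W(\rho^*)$, and $W$ is onto.

Finally, let $w_1<w_2$. An investor with fortune $w_1$ acts like one with fortune $w_2$, limit $\tilde L=w_1/\alpha$ and utility $\tilde u(y)=U_\gamma(y-w_2+w_1)$. He does not reach this limit, and $\tilde u'/U_\gamma'$ is strictly decreasing. By Theorem 2B, his threshold is strictly smaller than the threshold at $w_2$. $\square$

### 4.4 Proof of the Proposition.

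Here $\Pi=1$, $r_i=24/(5i^2)$ and $G=K(\rho)$. The function $K$ vanishes for $\rho\le r_4$ and is positive otherwise. Since $\rho(B)$ is continuous with $\rho(0)=r_1$ and $\rho(L)=0$, we have $\rho^*=r_4$. So equality holds in (3) for all four horses.

By (10), $t_i=(10+B)/(11-V_i)$. Also $\sum i\,t_i=10+B$. Hence $\sum i/(11-V_i)=1$, and by (3) the quantity $i^2V_i/(11-V_i)^2$ does not depend on $i$. In terms of $a_i=i(11+V_i)/(11-V_i)$, these facts say that $\sum a_i=12$ and that $a_i^2-i^2$ does not depend on $i$.

We reduce this sum of four square roots to a quintic by a classical substitution. Put

$$12\xi=a_1+a_2-a_3-a_4,\qquad Y=a_1-a_2+a_3-a_4,\qquad Z=a_1-a_2-a_3+a_4.$$

The same three signed sums of the $a_i^2$ give

$$144\xi+YZ=-40,\qquad Y+\xi Z=-5/3,\qquad Z+\xi Y=2/3.$$

Eliminating $Y$ and $Z$, we find that $\xi$ is a root of

$$f(\xi)=72(18\xi+5)(1-\xi^2)^2-(2\xi+5)(5\xi+2).$$

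This polynomial has the following factorizations into irreducibles:

$$f\equiv9(\xi-4)(\xi^4+9\xi^2+5\xi+8)\pmod{11},$$

$$f\equiv9(\xi^2+2)(\xi^3+\xi^2-4\xi+5)\pmod{13}.$$

The two patterns of degrees show that $f$ is irreducible over the rationals. By Dedekind's theorem, its Galois group contains a permutation of cycle type $(2,3)$, whose cube is a transposition. A transitive subgroup of $S_5$ that contains a transposition is $S_5$. So $\xi$ is not expressible by radicals.

All optimal policies give the same $V_i$. Hence $\xi$ is a rational function, with rational coefficients, of the bets of any one of them. $\square$
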